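# Limits of Inference for Latent Embeddings with Generalized Laplacian Matrices: A Sharp Regularization Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Degree normalization helps spectral embeddings cope with heterogeneous nodes, but it makes the population eigenvalues and eigenvectors non-polynomial functions of $n$ unknown expected degrees. We determine the statistical cost. Consider the generalized Laplacian with index $\alpha\in(0,1]$ and regularization $\lambda$ for a low-rank network with degree scale $d\gg\log n$. Below an explicit threshold in $\lambda$, the minimax error is, up to a factor $n^{o(1)}$,
$$d^{-j(1-\alpha)}\exp\{-2\sqrt{\lambda\log n}\},$$
where $j=1$ for eigenvector projections and $j=2$ for rescaled eigenvalues. Above the threshold, an explicit estimator reaches the central limit scale. For eigenvector projections of the normalized Laplacian, the threshold is $\lambda=(\log n)/16$, even when the average degree is a power of $n$. For $\alpha<3/4$ and above the eigenvalue threshold, our estimator obeys the eigenvalue central limit theorem of Fan, Fan, Lv, Yang and Yu. It is centered at the population eigenvalue itself, and their requirement $d\gg\sqrt n$ is replaced by $d\gg\log n$.

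## 1 Introduction

A network is often embedded by rescaling its adjacency matrix $A$ with the degree matrix $D$ and keeping a few eigenvectors. Fan, Fan, Lv, Yang and Yu (2025), FFLYY hereafter, developed a distribution theory for the family
$$(D+\lambda I)^{-\alpha}A(D+\lambda I)^{-\alpha},$$
which contains the adjacency matrix ($\alpha=0$) and the normalized Laplacian ($\alpha=1/2$). They proved central limit theorems (CLTs) for spiked eigenvalues and for projections of spiked eigenvectors. The centerings involve unknown biases, so they also proposed a correction aimed at the population eigenvalue.

Write $d$ for the degree scale and $t$ for the smallest regularized expected degree. In the notation of FFLYY, these correspond to $q^2$ and $q^2\beta_n$. Their Assumption 1 forces $d\gg(\log n)^8$ and $t\gg\sqrt d\log n$. When an eigenvalue fluctuates on its usual relative scale $(nd)^{-1/2}$, their Corollary 2 further requires $d\gg\sqrt n$. Longer expansions and better corrections should weaken these conditions. We ask how far *any* method can go.

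The objective of this paper is to locate that limit. We show that the condition $d\gg\sqrt n$ is unnecessary, whereas a lower bound on $t$ of order $\log n$ is in general unavoidable. A vanishing fraction of low-degree nodes can move the population spectrum by polynomially many standard deviations while changing the law of the network by $o(1)$ in total variation. For the regularized Laplacian under arbitrary degree heterogeneity, we find the exact constant in front of $\log n$ and the exact minimax exponent below it.

The closest network literature concerns particular estimators or other targets. Fan, Fan, Han and Lv (2022) treated $\alpha=0$, and Bao et al. (2026) estimate the spikes of an unnormalized signal by random splitting. Tang and Priebe (2018) proved row-wise CLTs for $\alpha=1/2$. Park and Hao (2026) treat general $\alpha$ in random dot product graphs with degrees beyond $(\log n)^2$. Le, Levina and Vershynin (2017) showed that regularization restores concentration in operator norm, and Ke and Wang (2024) found minimax rates for memberships under severe heterogeneity. We know of no earlier sharp threshold, over all estimators, for the population spectrum of a degree-normalized network matrix.

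Our methods owe much to the estimation of additive functionals from Poisson counts (Jiao et al., 2015; Wu and Yang, 2016; Orlitsky, Suresh and Wu, 2016). The nearest work is Polyanskiy and Wu (2019), who used complex analysis to locate transitions from parametric to nonparametric rates. Laguerre perturbations of a Gamma prior appear in Polyanskiy and Wu (2021). We also use edge splitting, as in Chen et al. (2021), and the Poisson edge representation of Ball, Karrer and Newman (2011).

Section 2 gives the model and Section 3 the results. Section 4 explains the main ideas, Section 5 gives applications, and Section 6 lists what remains open. All proofs are in the Supplementary Material.

## 2 Model setting

We observe a symmetric $n\times n$ matrix $A$ whose entries $A_{il}$, $i\le l$, are independent Bernoulli variables with means $H_{il}$. Put
$$W=A-H,\qquad x_i=\sum_lH_{il},\qquad \Lambda=\operatorname{diag}(x_i+\lambda),\qquad L=\log n .$$
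Fix $\alpha\in(0,1]$ and $K\ge1$. When $H$ has rank $K$, let $\delta_1\ge\dots\ge\delta_K$ be the nonzero eigenvalues of $\Lambda^{-\alpha}H\Lambda^{-\alpha}$, with unit eigenvectors $v_1,\dots,v_K$. These are the population quantities of FFLYY with $\tau_i=0$ and $\lambda_i=\lambda$, ordered here by value.

**Definition 1.** Let $C_0$ be a constant that is sufficiently large in terms of $K$. The class $\mathcal H(d,a)$ consists of the matrices $H$ such that

1. $H$ has rank $K$, and its nonzero eigenvalues have modulus at least $d/C_0$;
2. $a\le x_i\le C_0d$ and $0\le H_{il}\le C_0x_ix_l/(nd)$ for all $i,l$;
3. $\delta_k-\delta_{k+1}\ge d^{1-2\alpha}/C_0$ for $k<K$.

The signals are thus strong and well separated. When $a=0$, there is no lower bound on the degrees. Fix $k\le K$. For a deterministic unit vector $u$, our targets are
$$T_1=|u^Tv_k|,\qquad T_2=\delta_k/d^{1-2\alpha}.$$

We write $f\lesssim g$ for $f\le Cg$, where $C$ does not depend on $n$, $H$ or $u$. The symbols $O_P$ and $o_P$ are uniform in $H$ and $u$. We use $|\cdot|$ for the Euclidean or Frobenius norm and $\|\cdot\|_s$ for the $L^s$ norm of a random variable.

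## 3 Limits of inference for latent embeddings

### 3.1 Technical conditions and preparation

**Assumption 1.** The sequences $d$, $a\ge0$ and $\lambda\ge0$ are known. With $t=a+\lambda$, they satisfy $L\ll d\le n/L^3$ and $1\ll t\le C_0d$.

Define the *central limit scales*
$$r_j=\frac1{\sqrt{nd}}+\Big(\frac td\Big)^{j(1-\alpha)}\frac1{\sqrt{nt}},\qquad j=1,2 .$$
They bound the fluctuations that are linear in the noise. The two terms come from nodes of the largest and the smallest degree. For $\alpha\le3/4$ we have $r_2\asymp(nd)^{-1/2}$, the generic scale of the eigenvalue CLT in FFLYY.

Our estimator replaces inverse powers of the degrees by nearly unbiased weights. Given $p>0$, set
$$g(N)=\sum_{s=0}^N\binom Nsh^{(s)}(0),\tag{1}$$
where $h$ is one of two entire approximations to $(z+\lambda)^{-p}$.

*Choice (A), for $a=0$.* Put $\gamma_0=2$, $\sigma=2\sqrt L$ and $\Omega(z)=z^{-2}\sin^4(\sigma\sqrt z/4)$. Let
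$$h(z)=\frac1{2\pi \mathrm i}\int\frac{(\zeta+\lambda)^{-p}}{\zeta-z}\Big(1-\frac{\Omega(z)}{\Omega(\zeta)}\Big)d\zeta,\tag{2}$$
integrating downward along the line $\Re\zeta+\lambda=1$.

*Choice (B), for any $a$.* Take any constant $\gamma_0\in(0,2)$ and let
$$h(z)=\frac1{\Gamma(p)}\int_0^{\gamma_0}s^{p-1}e^{-s(z+\lambda)}ds .$$

The estimator has a clipping parameter $B$ and four steps.

1. Put $\rho=L/d$, $d'=(1-\rho)d$ and $\lambda'=(1-\rho)\lambda$. Place each edge in a pilot graph $A'$ independently with probability $\rho$, and put $A''=A-A'$. Let $N_i'$ and $N_i$ be the row sums of $A'$ and $A''$.

2. Let $\hat V$ contain orthonormal eigenvectors of $A'$ for its $K$ eigenvalues of largest modulus. Let $\Pi_B$ be the projection onto the ball of radius $B$ in $\mathbb R^K$. Define the $n\times K$ matrix $U$ by its rows
$$U_i=\Pi_B(\hat s_i^{-2\alpha}\sqrt n\,\hat V_i),\qquad \hat s_i=(1+N_i')/L+\lambda/d .$$

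3. Let $g^{(j)}$ be (1) with $p=j\alpha$ and with $\lambda'$ in place of $\lambda$. Set $g^{(j)}=0$ at negative integers, and compute
$$\hat M_0=\frac{U^TA''U}{nd'},\qquad 
\hat M_1=\frac{(d')^{\alpha-1}}{\sqrt n}\sum_iu_i\,g^{(1)}(N_i-1)\sum_lA''_{il}U_l,$$
$$\hat M_2=\frac{(d')^{2\alpha-2}}n\sum_ig^{(2)}(N_i-2)\sum_{l\ne l'}A''_{il}A''_{il'}U_lU_{l'}^T .$$

4. Solve $\hat M_2\hat y=\hat T_2\hat M_0\hat y$ for the $k$th largest root $\hat T_2$, with $\hat y^T\hat M_2\hat y=1$. Put $\hat T_1=|\hat M_1^T\hat y|$. Return zeros if $\hat M_0$ is singular or $\hat M_2$ is not positive definite.

### 3.2 Main results

We begin with the lower bound.

**Theorem 1.** *Let Assumption 1 hold with $\limsup t/L<1/16$, and fix $\gamma>2$. Suppose that either*

*(i) $a=0$ and $j\in\{1,2\}$; or*

*(ii) $j=2$ and $k\ge2$, with any $a,\lambda\ge0$.*

*Then, for a suitable deterministic unit vector $u$ when $j=1$,*
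$$\liminf_{n\to\infty}\ \inf_{\hat T}\ \sup_{H\in\mathcal H(d,a)}\mathbb P_H\Big(|\hat T-T_j|\ge d^{-j(1-\alpha)}e^{-\gamma\sqrt{t\log n}}\Big)\ge\frac12,$$
*where the infimum is over all estimators, including randomized ones.*

The hard instances are positive semidefinite degree-corrected mixed membership models, and block models when $a=0$. All but $o(n)$ of their nodes have expected degree $(1+o(1))d$. The next result shows that the constant $2$ in part (i) is exact.

**Theorem 2.** *Let Assumption 1 hold and fix $\gamma\in(0,\gamma_0)$. Put*
$$\varepsilon=e^{-\gamma\sqrt{\lambda\log n}}\ \text{ under (A)},\qquad \varepsilon=e^{-\gamma t}\ \text{ under (B)}.$$
*With $B=1$, uniformly over $\mathcal H(d,a)$ and unit vectors $u$,*
$$\hat T_j-T_j=O_P\big(r_j+d^{-j(1-\alpha)}\varepsilon\big),\qquad j=1,2 .$$

When the second term is negligible, we also recover the limiting distribution of FFLYY. Let
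$$\Psi_k=v_k^T\Lambda^{-\alpha}W\Lambda^{-\alpha}v_k-2\alpha\delta_k\sum_i\frac{v_k(i)^2}{x_i+\lambda}\sum_lW_{il},\qquad\varsigma_k^2=\operatorname{var}\Psi_k .$$
This is the leading term in their Theorem 4, with $\delta_k$ in place of their $t_k$.

**Theorem 3.** *In the setting of Theorem 2, suppose that $\alpha<3/4$ and $d^{2\alpha-2}\varepsilon\le (nd)^{-1/2}/L$. Take $B=\log L$ and put $\hat\delta_k=d^{1-2\alpha}\hat T_2$. Then*
$$\hat\delta_k-\delta_k=\Psi_k+o_P\big(d^{1-2\alpha}(nd)^{-1/2}\big).$$
*If moreover $\varsigma_k\gtrsim d^{1-2\alpha}(nd)^{-1/2}$, then $(\hat\delta_k-\delta_k)/\varsigma_k\to\mathcal N(0,1)$ in distribution.*

Together these theorems give a phase diagram in the index, the density and the regularization.

**Corollary 1.** *Let Assumption 1 hold with $a=0$, $\log d/\log n\to\omega$ and $\lambda/\log n\to c\in[0,\infty]$. Define*
$$c_1=\frac{\{1-(1-2\alpha)_+\,\omega\}^2}{16},\qquad c_2=\frac{\{1-(3-4\alpha)_+\,\omega\}_+^2}{16}.$$

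*(a) If $c<c_j$, the minimax rate in probability for $T_j$, with the worst $u$ when $j=1$, is*
$$n^{-j(1-\alpha)\omega-2\sqrt c+o(1)}.$$
*This exceeds $r_j$ by a positive power of $n$.*

*(b) If $c>c_j$, then choice (A) gives $\hat T_j-T_j=O_P(r_j)$. If $c>c_2$ and $\alpha<3/4$, Theorem 3 applies.*

**Remark 1.** The obstruction comes from normalization alone. For $\alpha=0$, take $g\equiv1$. Lemma 2 below then holds with $\varepsilon_x=0$, and the same proof gives the rate $(nd)^{-1/2}$ for both targets with no condition on the smallest degree.

## 4 Technical innovations of the theory

The rate can be guessed as follows. A node of expected degree $x$ enters $T_j$ through $x^j(x+\lambda)^{-j\alpha}$, and it reveals $x$ through a nearly Poisson count. The function $(x+\lambda)^{-j\alpha}$ is a mixture of exponentials $e^{-sx}$ with weights roughly $e^{-s\lambda}$. The species extrapolation exponent of Polyanskiy and Wu (2019) suggests that an average of $e^{-sx}$ can be estimated to within $n^{-1/s}$ for $s\ge2$. Maximizing $e^{-s\lambda}n^{-1/s}$ gives $e^{-2\sqrt{\lambda L}}$, which equals $n^{-1/2}$ at $\lambda=L/16$. This is only a heuristic, and the proofs do not use it.

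For the lower bound, changing one node changes the expected degree of every other node. We prevent this by fixing the total volume of the perturbed nodes. The whole network can then be simulated from independent Poisson counts. The priors differ by a Laguerre function whose Laplace transform has derivatives of known sign on the relevant range, which rules out cancellation in the eigenvalue.

For the upper bound, the pilot eigenvectors are far less accurate than the answer we seek. However, the population version of Step 4 returns $T_1$ and $T_2$ *exactly* for every nondegenerate pilot. It therefore suffices to estimate sums over single rows. Their variances are Gaussian integrals over the complex plane, and the bandwidth $\sigma=2\sqrt L$ balances these against the bias.

## 5 Applications

### 5.1 Choosing the regularization

The table gives the critical value of $\lambda/\log n$ when $d=n^{\omega+o(1)}$. The targets themselves depend on $\lambda$, so the table shows which population embeddings admit inference at the central limit scale.

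| Index | Eigenvector projections | Eigenvalues |
|---|---|---|
| $\alpha=1/4$ | $(1-\omega/2)^2/16$ | $(1-2\omega)_+^2/16$ |
| $\alpha=1/2$ | $1/16$ | $(1-\omega)^2/16$ |
| $\alpha=1$ | $1/16$ | $1/16$ |

The hard instances have mean expected degree exactly $d$. Theorem 1 therefore also covers the regularizer $\tau\bar d$ of FFLYY, with $\lambda=\tau d$.

### 5.2 Confidence intervals for the normalized Laplacian

Take $\alpha=1/2$, $\lambda=0$ and $k=2$, so that $1-\delta_2$ is the population spectral gap of the hard instances. Suppose that expected degrees as small as $a=o(\log n)$ are allowed. By Theorem 1(ii), no estimator of $\delta_2$ has uniform error below $d^{-1}n^{-o(1)}$.

Applying this to the midpoint of an interval shows that every uniformly valid 95% confidence interval has at least that length, with probability at least $0.45-o(1)$ under some $H$. For $d\le n^{1-\epsilon}$, this exceeds $(nd)^{-1/2}$ by a power of $n$. No bias correction, of any order, can then give valid intervals at the central limit scale.

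## 6 Discussions

We have found the exact amount of regularization needed for inference at the central limit scale under arbitrary degree heterogeneity. Without regularization our result is less precise. For $\lambda=0$ and $k\ge2$, Theorems 1 and 2 place the critical minimum degree for $\delta_k$ between $c_2\log n$ and $\sqrt{c_2}\log n$, and we do not know the constant.

We have not treated the boundary $c=c_j$, the ranges $\alpha>1$ and $d=O(\log n)$, or the estimation of $\varsigma_k$. The estimator is designed to establish attainability, and its finite-sample behavior has not been studied.

---

# Supplementary Material

All statements are for sufficiently large $n$.

## A Preliminary estimates

### A.1 Known results

**(F1)** The Laguerre polynomial of degree $\kappa$ satisfies $|\mathrm{Lag}_\kappa(s)|\le e^{s/2}$ for $s\ge0$ (Szegő, 1975). For $\Re y>-1$,
$$\int_0^\infty e^{-(1+y)s}\mathrm{Lag}_\kappa(s)\,ds=\psi(y):=\frac{y^\kappa}{(1+y)^{\kappa+1}}.$$

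**(F2)** Let $g$ be real with at most exponential growth, and let $N\sim\mathrm{Poi}(x)$. Then $h(x)=\mathbb Eg(N)$ extends to an entire function, and
$$\mathbb Eg(N)^2=\sum_{s\ge0}\frac{x^sh^{(s)}(x)^2}{s!}=\mathbb E|h(x+\sqrt x\,\mathcal Z)|^2,$$
where $\mathcal Z$ has density $\pi^{-1}e^{-|z|^2}$ on $\mathbb C$. The first equality is Parseval's identity for Charlier polynomials. The second follows from $\mathbb E\mathcal Z^s\bar{\mathcal Z}^{s'}=s!\,1_{s=s'}$.

**(F3)** Let $N$ be a sum of independent Bernoulli variables with total mean $x$ and largest mean $q_*\le1/2$. Then $\mathbb P(N=s)\le2\,\mathbb P(\mathrm{Poi}(x)=s)$ for all $s$ (Dümbgen and Wellner, 2020, Theorem 1). Also $\chi^2(\mathrm{law}(N),\mathrm{Poi}(x))\le Cq_*^2$ (Zacharovas and Hwang, 2010, Theorem 3.4).

**(F4)** If a graph has independent edges with probabilities $O(L/n)$, then its centered adjacency matrix has operator norm $O(\sqrt L)$ with probability tending to one (Lei and Rinaldo, 2015, Theorem 5.2). Loops change this norm by at most one.

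### A.2 Key lemmas

Fix a constant $\theta\ge4$ and put $\kappa=\lceil(\theta+2)L\rceil$. On $[0,\infty)$, define
$$\mu(d\xi)=\frac{e^{-\xi/(2\theta)}}{2\theta}d\xi,\qquad\nu(d\xi)=\frac{\mathrm{Lag}_\kappa(\xi/\theta)e^{-\xi/\theta}}{\theta}d\xi,\qquad\mu_\pm=\mu\pm\frac\nu4 .$$
By (F1), $\mu/2\le\mu_\pm\le3\mu/2$ and $\int e^{-s\xi}d\nu=\psi(\theta s)$. Hence $\mu_\pm$ are probability measures with common mean $2\theta$.

**Lemma 1.** *(a) Let $Q_\pm$ be the law of $\mathrm{Poi}((1+1/\theta)\xi)$ with $\xi\sim\mu_\pm$. Then $\chi^2(Q_+,Q_-)\le C/n$.*

*(b) Fix $p>0$ and let $1\le t\le L/16$. Put $\eta=e^{-2\sqrt{t\kappa/\theta}}$ and $J_{b,p}=\int\xi^b(\xi+t)^{-p}d\nu$. Then*
$$L^{-C}\eta\le(-1)^bJ_{b,p}\le L^Ce^{t/\theta}\eta,\qquad b=0,1,2 .$$

For the next two lemmas, fix $p>0$ and $\gamma\in(0,\gamma_0)$, and let $g$ be given by (1). Put
$$f_b(x)=x^b(x+\lambda)^{-p},\qquad g_b(N)=N(N-1)\cdots(N-b+1)\,g(N-b).$$
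Let $x\ge0$ and $X=x+\lambda\ge4$. Put $\varepsilon_x=e^{-\gamma\sqrt{\lambda L}}$ under (A), where $\lambda\to\infty$, and $\varepsilon_x=e^{-\gamma X}$ under (B).

**Lemma 2.** *For $N\sim\mathrm{Poi}(x)$ and $b=0,1,2$,*
$$|\mathbb Eg(N)-f_0(x)|\lesssim\varepsilon_x(1+x)^{-2},\tag{3}$$
$$\|g_b(N)-f_b(x)-f_b'(x)(N-x)\|_2\lesssim X^{b-p-1}+\sqrt n\,\varepsilon_x(1+x)^{b-5/2}.\tag{4}$$

**Lemma 3.** *Let $I_1,\dots,I_n$ be independent Bernoulli variables with means $q_l$. Suppose that $x=\sum q_l\le C_0d$, $\max q_l\le Cx/n$ and $X\ge5$. Let $N=\sum I_l$, and let $U_l\in\mathbb R^K$ be deterministic with $|U_l|\le B$. For $j=1,2$, put*
$$Y=g(N-j)\sum_{l_1,\dots,l_j\ \mathrm{distinct}}\ \bigotimes_{s=1}^j I_{l_s}U_{l_s},\qquad\Phi(q)=(x+\lambda)^{-p}\Big(\sum_lq_lU_l\Big)^{\otimes j}.$$
*Then $Y=\Phi(q)+\sum_l\partial_l\Phi(q)(I_l-q_l)+\mathcal R$, where $|\partial_l\Phi|\lesssim B^jX^{j-p-1}$ and*
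$$|\mathbb E\mathcal R|\lesssim B^j(\varepsilon_x+X^{j-p}/n),\qquad\|\mathcal R\|_2\lesssim B^j(X^{j-p-1}+\sqrt n\,\varepsilon_x).$$

Finally, write $H=d\,V\Sigma V^T$ with $V^TV=I_K$, and put $s_i=(x_i+\lambda)/d$. By Definition 1, $\Sigma$, $\Sigma^{-1}$ and the $s_i$ are bounded. Since $V=HV\Sigma^{-1}/d$ and $H_{il}\lesssim x_i/n$,
$$\sqrt n\,|V_i|\lesssim x_i/d\le s_i .\tag{5}$$
Let $U^*$ have rows $U_i^*=s_i^{-2\alpha}\sqrt n\,V_i$. For any array with $n$ rows, define
$$\|U\|_*^2=\frac1n\sum_i\frac{x_i}d|U_i|^2.$$

**Lemma 4.** *Suppose that $B=1$, or that $B=\log L$ and $\alpha<3/4$. One can multiply $U$ on the right by an orthogonal matrix determined by $A'$ and $H$ so that the following hold. With probability tending to one, $\|U\|_*$, $R=V^TU/\sqrt n$ and $R^{-1}$ are bounded by a constant. In the second case, also $\|U-U^*\|_*=o_P(1)$.*

This rotation does not change $\hat T_1$ or $\hat T_2$, so we assume it has been made.

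## B Proofs of Theorems 1–3 and Corollary 1

### B.1 Proof of Theorem 1

Choose $\theta$ so large that $\gamma_\theta=2\sqrt{1+2/\theta}+1/\theta$ satisfies
$$\gamma_\theta<\gamma,\qquad \gamma_\theta\limsup\sqrt{t/L}<1/2.$$
Put $m=\lfloor ne^{-\sqrt{tL}/\theta}\rfloor$ and $S=\{1,\dots,m\}$. We have $(m/n)\eta=e^{-(\gamma_\theta+o(1))\sqrt{tL}}$ and $\log L=o(\sqrt{tL})$. Hence, for every fixed $C$,
$$L^Cm/n\to0,\qquad L^Cm^{-1/2}\ll\eta,\qquad L^{-C}(m/n)\eta\gg e^{-\gamma\sqrt{tL}}.\tag{6}$$

**Step 1: the priors.** Fix a symmetric doubly stochastic $K\times K$ matrix $P$ with distinct positive eigenvalues. One is obtained from $\mathbf 1\mathbf 1^T/K$ by adding small distinct positive eigenvalues on $\mathbf 1^\perp$. Let $y$ be a unit eigenvector for its $k$th eigenvalue. After choosing the sign and relabeling, $y_1>0$. If $k\ge2$, then $y\perp\mathbf 1$, so we may also assume $y_2<0$. Terms involving $e_2$ below are absent when $a=0$.

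Draw $\xi_1,\dots,\xi_m$ independently from $\mu_+$ or from $\mu_-$. For $i\in S$, set
$$\bar\xi_i=\frac{2\theta m\,\xi_i}{\sum_l\xi_l},\qquad z_i=\bar\xi_ie_1+ae_2 .$$
Divide the other nodes into $K$ groups as evenly as possible, and put $z_i=d_se_s$ in group $s$. Choose $d_s$ so that every column of the matrix $Z$ with rows $z_i$ sums to $\mathcal V=nd/K$. Then $d_s=(1+o(1))d$, and $d_s$ does not depend on $\xi$. Define
$$H=ZPZ^T/\mathcal V .$$
Its row sums are $x_i=z_i^T\mathbf 1$, and $H_{il}\le Kx_ix_l/(nd)$.

Under either prior, the event
$$\mathcal E=\Big\{\max_i\xi_i\le4\theta L,\ \ \Big|\sum_i\xi_i-2\theta m\Big|\le L\sqrt m\Big\}$$
has probability tending to one. On $\mathcal E$ we have $x_i\lesssim L$ and $|\bar\xi_i-\xi_i|\lesssim L^2/\sqrt m$ for $i\in S$. By (6),
$$\frac{Z^TZ}{d\,\mathcal V}=I+o(1),\qquad G:=\frac{K}{nd^{2-2\alpha}}Z^T\Lambda^{-2\alpha}Z=I+o(1).$$
The nonzero eigenvalues of $H$ are those of $PZ^TZ/\mathcal V$. Those of $\Lambda^{-\alpha}H\Lambda^{-\alpha}$ are those of $d^{1-2\alpha}PG$. Thus $H\in\mathcal H(d,a)$ on $\mathcal E$. Off $\mathcal E$, replace $H$ by a fixed member of the class.

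**Step 2: the targets are separated.** For symmetric $G$ near $I$, let $T(G)$ be the $k$th eigenvalue of $PG$. Let $y(G)$ be its eigenvector, normalized by $y(G)^TGy(G)=1$ and $y(I)=y$. Both functions are smooth, and $\nabla T(I)=T(I)yy^T$. On $\mathcal E$,
$$T_2=T(G),\qquad v_k=\sqrt{K/n}\,d^{\alpha-1}\Lambda^{-\alpha}Z\,y(G).$$

Put $\iota=K(m/n)d^{2\alpha-2}$. The random part of $G$ is $\iota\, m^{-1}\sum_{i\in S}\Xi(\bar\xi_i)$, where
$$\Xi(\xi)=(\xi+t)^{-2\alpha}(\xi e_1+ae_2)(\xi e_1+ae_2)^T .$$
Let $G_\pm$ be obtained by replacing this average with $\int\Xi\,d\mu_\pm$. Chebyshev's inequality and the bound on $\bar\xi_i-\xi_i$ give
$$|G-G_\pm|\le\iota L^Cm^{-1/2}\tag{7}$$
with probability tending to one under the corresponding prior. Moreover,
$$G_+-G_-=\frac\iota2\Big\{J_{2,2\alpha}\,e_1e_1^T+aJ_{1,2\alpha}(e_1e_2^T+e_2e_1^T)+a^2J_{0,2\alpha}\,e_2e_2^T\Big\}.$$
Near $I$, the derivatives of $T$ in these three directions have the signs of $y_1^2$, $y_1y_2$ and $y_2^2$. By Lemma 1(b), these are also the signs of the coefficients. The mean value theorem gives
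$$T(G_+)-T(G_-)\ge\iota L^{-C}\eta .$$
By (6), this dominates both the fluctuation in (7) and $d^{2\alpha-2}e^{-\gamma\sqrt{tL}}$.

For $j=1$ and $a=0$, take $u=\mathbf 1_S/\sqrt m$ and put $\phi(\xi)=\xi(\xi+t)^{-\alpha}$. Then
$$T_1=\sqrt{Km/n}\,d^{\alpha-1}\cdot y_1(G)\cdot\frac1m\sum_{i\in S}\phi(\bar\xi_i).$$
With probability tending to one, the product of the last two factors is within $L^Cm^{-1/2}$ of $y_1(G_\pm)\int\phi\,d\mu_\pm$. These two centers differ by
$$\tfrac12y_1(G_+)J_{1,\alpha}+O(|G_+-G_-|).$$
The first term has modulus at least $L^{-C}\eta$. Since $t\le\sqrt{tL}/4$, Lemma 1(b) bounds the second by $L^Ce^{-3\sqrt{tL}/(4\theta)}\eta$, which is negligible. By (6), the separation of $T_1$ dominates both its fluctuation and $d^{\alpha-1}e^{-\gamma\sqrt{tL}}$.

**Step 3: the networks are indistinguishable.** Fix $\xi\in\mathcal E$. Entries of $A$ with both indices outside $S$ are independent of the others, and their law does not depend on $\xi$. The probability of a loop in $S$ is $O(mL^2/(nd))=o(1)$.

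Every remaining entry has $H_{il}\lesssim L/n$. Replacing its mean by $1-e^{-H_{il}}$ costs $O(H_{il}^3)$ in squared Hellinger distance, for a total of $O(L^3/n)$. Up to $o(1)$ in total variation, these entries are therefore the indicators that independent $\mathrm{Poi}(H_{il})$ counts are positive.

These counts can be generated as follows. For each ordered pair $(s,s')$, create $\mathrm{Poi}(\mathcal VP_{ss'}/2)$ edges with ends of types $s$ and $s'$. Attach each end of type $s$ independently to node $i$ with probability $Z_{is}/\mathcal V$. The vector $\xi$ enters at just one point: an end of type 1 that lands in $S$ receives label $i$ with probability $\xi_i/\sum_l\xi_l$. The number of such ends has a law free of $\xi$, with mean $2\theta m$ and variance $O(m)$.

Now suppose that we are given independent counts $\mathrm{Poi}((1+1/\theta)\xi_i)$, $i\in S$. List each label as often as its count, in uniformly random order. Given its length, the list is an i.i.d. sample from $(\xi_i/\sum_l\xi_l)_i$. The length is $(2\theta+2+o_P(1))m$, so the list supplies all the required labels with probability tending to one.

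Thus a Markov kernel free of $\xi$ maps these counts to the law of $A$, with total variation error $o(1)$ uniformly on $\mathcal E$. By Lemma 1(a), the two marginal laws of $A$ are at distance at most
$$\mathrm{TV}(Q_+^{\otimes m},Q_-^{\otimes m})+o(1)\le\sqrt{(1+C/n)^m-1}+o(1)=o(1).$$

Given an estimator, test between the priors by choosing the nearer center from Step 2. The two error probabilities sum to at least $1-o(1)$. Outside an event of probability $o(1)$, a testing error forces an estimation error of at least $d^{-j(1-\alpha)}e^{-\gamma\sqrt{tL}}$. This proves the theorem. ∎

### B.2 Proof of Theorem 2

We allow both values of $B$ in Lemma 4, for later use. Condition on a pilot graph for which the bounds of that lemma hold and $\max_iN_i'\lesssim L$. By Chernoff's bound, this event has probability tending to one.

**Step 1: an exact identity.** Define
$$M_0=\frac{U^THU}{nd},\qquad M_1=\frac{d^{\alpha-1}}{\sqrt n}U^TH\Lambda^{-\alpha}u,\qquad M_2=\frac{d^{2\alpha-2}}nU^TH\Lambda^{-2\alpha}HU .$$
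Let $F=\sum_is_i^{-2\alpha}V_iV_i^T$. By (5) and $\alpha\le1$, both $F$ and $F^{-1}$ are bounded. We have
$$M_0=R^T\Sigma R,\qquad M_2=R^T\Sigma F\Sigma R.$$
Hence $M_2y=TM_0y$ is equivalent to $F\Sigma Ry=TRy$. For a solution with $y^TM_2y=1$, the vector
$$v=\frac{d^{\alpha-1}}{\sqrt n}\Lambda^{-\alpha}HUy=(\Lambda/d)^{-\alpha}V\Sigma Ry\tag{8}$$
is a unit eigenvector of $\Lambda^{-\alpha}H\Lambda^{-\alpha}$ with eigenvalue $d^{1-2\alpha}T$. Also $u^Tv=M_1^Ty$. So Step 4 of the estimator, applied to $(M_0,M_1,M_2)$, returns $(T_1,T_2)$.

The matrices $M_0^{\pm1}$ and $M_2^{\pm1}$ are bounded, and $M_1M_1^T\preceq M_2$. The roots are the eigenvalues of the symmetric matrix $M_2^{1/2}M_0^{-1}M_2^{1/2}$, and they are separated by $1/C_0$. In a neighborhood of fixed radius, $T_1$ is therefore a Lipschitz function of the triple, and $T_2$ is a function of $(M_0,M_2)$ with bounded first and second derivatives.

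**Step 2: the conditional law.** Given $A'$, the entries of $A''$ are independent up to symmetry, with Bernoulli means
$$\tilde H_{il}=\frac{(1-\rho)H_{il}(1-A'_{il})}{1-\rho H_{il}}\le H_{il}.$$
From $H_{il}\lesssim x_i/n$ and $N_i'\lesssim L$, we obtain
$$\sum_l|\tilde H_{il}-(1-\rho)H_{il}|\lesssim x_iL/n .\tag{9}$$
Put $W''=A''-\tilde H$. For vectors $\chi,\chi'$ determined by $A'$ and $H$, Definition 1 gives
$$\operatorname{var}(\chi^TW''\chi'\mid A')\le2\sum_{i,l}H_{il}\chi_i^2\chi_l'^2\lesssim nd\,\|\chi\|_*^2\|\chi'\|_*^2 .\tag{10}$$
Consequently,
$$\hat M_0-M_0=\mathcal N_0+O(B^2L/n),\qquad\mathcal N_0=\frac{U^TW''U}{nd'}=O_P((nd)^{-1/2}).\tag{11}$$

**Step 3: summing over rows.** If $Y_i$ is a scalar function of row $i$ of $A''$, then, conditionally on $A'$,
$$\operatorname{var}\sum_iY_i\le2\sum_i\operatorname{var}Y_i .\tag{12}$$
Indeed, rows $i\ne l$ share only $A''_{il}$, so
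$$\operatorname{cov}(Y_i,Y_l)\le\tfrac12\big\{\operatorname{var}\mathbb E[Y_i\mid A''_{il}]+\operatorname{var}\mathbb E[Y_l\mid A''_{il}]\big\},$$
and $\sum_l\operatorname{var}\mathbb E[Y_i\mid A''_{il}]\le\operatorname{var}Y_i$ by orthogonality.

Apply Lemma 3 to each row, with $p=j\alpha$ and regularization $\lambda'$. By (9), the values of $X$ lie between $(1-o(1))t$ and $2C_0d$. Using the lemma with a slightly larger $\gamma$, we may replace $\varepsilon_x$ by $\varepsilon$.

The row weights, $u_i/\sqrt n$ or $1/n$, have absolute sum at most 1 and sum of squares $1/n$. By (9) and the bound on $\partial_l\Phi$, replacing $\tilde H$ by $(1-\rho)H$ in $\Phi$ costs $O(B^jd^{j(1-\alpha)}L/n)$ per row. Finally, $M_j$ is unchanged when $H,\lambda,d$ are all multiplied by $1-\rho$. Together with (12), this gives, for $j=1,2$,
$$\hat M_j-M_j=\mathcal N_j+B^j\,O_P\Big(\frac\varepsilon{d^{j(1-\alpha)}}+\frac Ln+\frac{d^{j(1-\alpha)-1}+t^{j(1-\alpha)-1}}{\sqrt n\,d^{j(1-\alpha)}}\Big),\tag{13}$$
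where $\mathcal N_j$ collects the linear terms. Each row's linear term has standard deviation $O(B^jX^{j(1-\alpha)-1/2})$, so $\mathcal N_j=O_P(B^jr_j)$.

Now take $B=1$. Since $L/n\le(nd)^{-1/2}L^{-1/2}$ and $r_2\lesssim r_1$, the theorem follows from (11), (13) and Step 1. ∎

### B.3 Proof of Theorem 3

For $j=2$, the last fraction in (13) is $O\big((nd)^{-1/2}(d^{-1/2}+d^{2\alpha-3/2})\big)$. Since $\alpha<3/4$ and $B=\log L$, all remainders in (11) and (13) are $o_P((nd)^{-1/2})$.

Let $y$ be the population solution in (8), so that $y^TM_0y=1/T_2$. First-order perturbation gives
$$\hat T_2-T_2=T_2\,y^T\mathcal N_2y-T_2^2\,y^T\mathcal N_0y+o_P((nd)^{-1/2}).\tag{14}$$
Define vectors in $\mathbb R^n$ by
$$\chi=Uy,\qquad\chi^*_i=T_2^{-1}\sqrt n\,s_i^{-\alpha}v_k(i),\qquad\beta_i=n\,v_k(i)^2/s_i .$$
By (8), $\chi^*=U^*F^{-1}Ry$. Lemma 4 and (5) give $R=F+o_P(1)$. Also, (5) and (8) give
$$|U_i^*|+|\chi_i^*|+\beta_i\lesssim s_i^{1-2\alpha}.\tag{15}$$
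Since $3-4\alpha>0$, the norms $\|U^*\|_*$, $\|\chi^*\|_*$ and $\|\beta\|_*$ are bounded. It follows that $\|\chi-\chi^*\|_*=o_P(1)$.

The second derivatives of $\Phi$ are $O(B^2X^{-2\alpha})$. By (9), evaluating the gradients in $\mathcal N_2$ at $(1-\rho)H$ instead of $\tilde H$ therefore costs only $O_P(B^2r_2L/n)$. At the $i$th row $q$ of $(1-\rho)H$, we have $\sum_l q_l+\lambda'=d's_i$ and, by (8), $q^T\chi=d'\sqrt n\,s_i^\alpha v_k(i)$. Hence
$$\partial_l(y^T\Phi y)=(d')^{1-2\alpha}(2T_2\chi_i^*\chi_l-2\alpha\beta_i).$$
The leading part of (14) is thus
$$\frac1{nd'}\Big\{T_2^2\,\chi^{*T}W''\chi^*-T_2^2(\chi-\chi^*)^TW''(\chi-\chi^*)-2\alpha T_2\,\beta^TW''\mathbf 1\Big\}.$$
The middle term is $o_P((nd)^{-1/2})$ by (10).

The other two terms have deterministic coefficients. The matrix $W-W''=\mathbb E[A\mid A']-H$ has independent centered entries, up to symmetry, with variances at most $\rho H_{il}$. Replacing $W''$ by $W$ and $d'$ by $d$ therefore costs $O_P(\sqrt{\rho/(nd)})$. Since $\rho\to0$ and
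$$\frac1{nd}\big\{T_2^2\chi^{*T}W\chi^*-2\alpha T_2\beta^TW\mathbf 1\big\}=\frac{\Psi_k}{d^{1-2\alpha}},$$
the expansion follows.

By (15) and $s_i\ge1/d$, each $W_{il}$ in the last display has a coefficient of size at most
$$C(nd)^{-1}\max(1,d^{4\alpha-2})\lesssim1/n=o((nd)^{-1/2}).$$
Under the stated variance condition, Lindeberg's theorem applies. ∎

### B.4 Proof of Corollary 1

For finite $c$,
$$r_j=n^{-1/2-\min\{1/2,\,j(1-\alpha)\}\omega+o(1)},\qquad d^{-j(1-\alpha)}e^{-\gamma\sqrt{\lambda L}}=n^{-j(1-\alpha)\omega-\gamma\sqrt c+o(1)}.$$
At $\gamma=2$, the second quantity is larger by a power of $n$ exactly when
$$2\sqrt c<\tfrac12-\{j(1-\alpha)-\tfrac12\}_+\,\omega,$$
that is, when $c<c_j$. It is smaller by a power of $n$ when $c>c_j$. Since $c_j\le1/16$, both claims follow from Theorems 1–3 with $\gamma$ arbitrarily close to 2. For $c=\infty$, $\varepsilon$ is smaller than every power of $1/n$, which gives (b). ∎

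## C Proofs of key lemmas

### C.1 Proof of Lemma 1

(a) Put $\vartheta=\theta+1$ and $r^2=1+1/\vartheta$. Let $(\Delta_s)_{s\ge0}$ be the signed Poisson mixture associated with $\nu$. Its generating function is $\psi(y)$, where $y=\vartheta(1-z)$ and $1+y=\vartheta(r^2-z)$. It is analytic for $|z|<r^2$.

On the circle $|z|=r$, we have $|r^2-z|=r|1-z|$ and $|1+y|\ge r/(r+1)\ge1/2$. Thus $|\psi(y)|\le2r^{-\kappa}$ there. Since $\log r^2\ge1/(\theta+2)$, Parseval's identity gives
$$\sum_s\Delta_s^2r^{2s}\le4r^{-2\kappa}\le4/n .$$
The Poisson mixture associated with $\mu$ is geometric, with masses
$$(1+2\vartheta)^{-1}\{1+1/(2\vartheta)\}^{-s}\gtrsim r^{-2s}.$$
The measure $Q_-$ dominates half of this mixture, and $Q_+-Q_-=\Delta/2$. This proves (a).

(b) Writing $(\xi+t)^{-p}$ as a Gamma integral,
$$(-1)^bJ_{b,p}=\frac{\theta^b}{\Gamma(p)}\int_0^\infty s^{p-1}e^{-ts}\psi^{(b)}(\theta s)\,ds .$$
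Direct differentiation gives
$$\frac{\psi'(y)}{\psi(y)}=\frac{\kappa-y}{y(1+y)},\qquad\frac{\psi''(y)}{\psi(y)}=\frac{\kappa^2-\kappa-4\kappa y+2y^2}{y^2(1+y)^2}.$$
So $\psi^{(b)}\ge0$ on $[0,\kappa/5]$, and $|\psi^{(b)}(y)|\lesssim\kappa^2e^{-(\kappa-2)/(1+y)}$ for all $y\ge0$.

The range $s>L/5$ contributes at most $L^Ce^{-tL/5}\le\eta^2$ in modulus, which is negligible. On $s\le L/5$ the integrand is nonnegative. There the upper bound follows from
$$ts+\frac{\kappa-2}{1+\theta s}\ge2\sqrt{\frac{t(\kappa-2)}\theta}-\frac t\theta\ge2\sqrt{\frac{t\kappa}\theta}-\frac t\theta-1 .$$

For the lower bound, let $s_0=\sqrt{\kappa/(\theta t)}\in[4,\sqrt{2L}]$, and keep only $s\in[s_0,s_0+1/t]$. Since $\psi(y)\ge e^{-\kappa/y}/(1+y)$, the integrand on this interval is at least
$$L^{-C}e^{-ts_0-\kappa/(\theta s_0)}=L^{-C}\eta .$$
The interval has length at least $1/L$, which completes the proof. ∎

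### C.2 Proof of Lemma 2

We first show that
$$|h(z)-f_0(z)1_{\{\Re z+\lambda\ge2\}}|\lesssim w(z)\quad\text{for all }z\in\mathbb C,\tag{16}$$
where
$$w(z)=\varepsilon_x\,e^{\sigma|\Im\sqrt z|}(1+|z|)^{-3}\ \text{ under (A)},\qquad w(z)=e^{-\gamma_0(\Re z+\lambda)}\ \text{ under (B)}.$$

Under (B), bound the omitted tail of the Gamma integral when $\Re z+\lambda\ge2$, and bound the defining integral directly otherwise.

Under (A), the function $\Omega$ is entire, has only positive zeros, and satisfies
$$|\Omega(z)|\lesssim\sigma^4e^{\sigma|\Im\sqrt z|}(1+|z|)^{-2}.$$
Hence $h$ is entire, and the contour in (2) may be moved to $\Re\zeta+\lambda=3$. Use the original line if $\Re z+\lambda\ge2$, and the moved line otherwise. By Cauchy's formula, the term $1$ in (2) contributes $f_0(z)1_{\{\Re z+\lambda\ge2\}}$.

On the chosen line, $|f_0(\zeta)|\le1$ and $|\zeta-z|\ge1$. The latter implies $|\zeta-z|^{-1}\le(2+|\zeta|)/(1+|z|)$. Also
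$$|\Im\sqrt\zeta|^2\ge\max(\lambda-3,|\zeta|/2),\qquad|\Omega(\zeta)|^{-1}\lesssim|\zeta|^2e^{-\sigma|\Im\sqrt\zeta|}.$$
The remaining term of (2) is therefore at most
$$\frac{C|\Omega(z)|}{1+|z|}\,e^{-(\sigma-1)\sqrt{\lambda-3}}\int|\zeta|^3e^{-\sqrt{|\zeta|/2}}|d\zeta| .$$
The integral is bounded, and $\sigma^4e^{-(\sigma-1)\sqrt{\lambda-3}}\le\varepsilon_x$. This proves (16).

In both cases $h$ is real on $\mathbb R$ and of exponential type. So $g$ grows at most exponentially, and $\mathbb Eg_b(N)=x^bh(x)$. Taking $z=x$ in (16) gives (3).

For (4), we may assume $x>0$ by continuity. Let $z=x+\sqrt x\,\mathcal Z$. By (F2) and (16), the left side of (4) is at most
$$\big\|f_b(z)1_{\{\Re z+\lambda\ge2\}}-f_b(x)-f_b'(x)(z-x)\big\|_2+C\|z^bw(z)\|_2 .$$
On the disc $|z-x|\le X/2$, the indicator equals one and $|f_b''|\lesssim X^{b-p-2}$. Outside it, $|\mathcal Z|^2\ge X/4$, and the expression in the first norm is bounded by a polynomial in $X$ and $|\mathcal Z|$. The first norm is thus $O(X^{b-p-1})$.

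For the second norm under (A), use
$$\frac{|z-x|^2}x=\frac{(|z|-x)^2}x+4(\Im\sqrt z)^2,\qquad 2\sigma y-4y^2\le\frac{\sigma^2}4=\log n .$$
In polar coordinates, these give
$$\|z^bw(z)\|_2^2\lesssim\frac{n\varepsilon_x^2}x\int_0^\infty r(1+r)^{2b-6}e^{-(r-x)^2/x}dr\lesssim n\varepsilon_x^2(1+x)^{2b-5}.$$

Under (B), we have $\mathbb Ee^{-s(\Re z+\lambda)}\le e^{-s(1-s/4)X}$ for $s>0$. Take $s\in(2\gamma_0,4)$ and apply Hölder's inequality. This shows that $\|z^bw(z)\|_2$ is exponentially small in $X$. ∎

### C.3 Proof of Lemma 3

By testing against fixed vectors and rescaling, we may take $U_l\in[-1,1]$. The bound on $\partial_l\Phi$ follows by differentiation. The case $x=0$ is trivial, so assume $x>0$.

*The mean.* We have
$$\mathbb EY=\sum_{l_1,\dots,l_j\ \mathrm{distinct}}\ \prod_sq_{l_s}U_{l_s}\cdot\mathbb Eg(N^\circ),$$
where $N^\circ$ omits the chosen indices and has mean $x^\circ=x(1+O(1/n))$. The laws of $N^\circ$ and $\mathrm{Poi}(x^\circ)$ give the same expectation to affine functions. By Cauchy–Schwarz, (F3) and (4) with $b=0$,
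$$|\mathbb Eg(N^\circ)-\mathbb Eg(\mathrm{Poi}(x^\circ))|\lesssim\frac xn\big\{X^{-p-1}+\sqrt n\,\varepsilon_x(1+x)^{-5/2}\big\}.$$
Together with (3) and $x\le n$, this yields
$$\mathbb Eg(N^\circ)=f_0(x)+O\big(X^{-p}/n+\varepsilon_x(1+x)^{-2}\big).$$
For $j=2$, the omitted diagonal has total weight $\sum q_l^2\lesssim x^2/n$. Summing gives the bound on $\mathbb E\mathcal R=\mathbb EY-\Phi(q)$.

*The second moment.* Write $Y=g_j(N)\hat S$, where $\hat S\in[-1,1]$ averages $\prod_sU_{l_s}$ over distinct indices with $I_{l_s}=1$. Put $\hat S=0$ if $N<j$. Define
$$\bar U=\frac1x\sum_lq_lU_l,\qquad\Delta=\sum_lI_l(U_l-\bar U)=\sum_l(I_l-q_l)(U_l-\bar U).$$
Since $\Phi=f_j(x)\bar U^j$,
$$\begin{aligned}\mathcal R={}&\{g_j(N)-f_j(x)-f_j'(x)(N-x)\}\hat S\\&+f_j(x)\{\hat S-\bar U^j-j\bar U^{j-1}\Delta/x\}+f_j'(x)(N-x)(\hat S-\bar U^j).\end{aligned}$$
The first term has the required norm by (F3) and (4).

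For $x<4$, the other two terms have norm $O(X^{-p})$, which suffices. For $x\ge4$ and $N\ge2$, we have $\hat S=\bar U+\Delta/N$ when $j=1$, and
$$\hat S=\bar U^2+\frac{2\bar U\Delta}N+\frac{\Delta^2-\sum_lI_l(U_l-\bar U)^2}{N(N-1)}$$
when $j=2$. Rosenthal's inequality gives $\|\Delta\|_8+\|N-x\|_8\lesssim\sqrt x$, and Chernoff's bound gives $\mathbb P(N<x/2)\le e^{-x/8}$. Hence
$$\|\hat S-\bar U^j-j\bar U^{j-1}\Delta/x\|_4\lesssim x^{-1},\qquad\|\hat S-\bar U^j\|_4\lesssim x^{-1/2}.$$
The last two terms of $\mathcal R$ therefore have norm $O(f_j(x)/x+|f_j'(x)|)=O(X^{j-p-1})$. ∎

### C.4 Proof of Lemma 4

The nonzero eigenvalues of $\mathbb EA'=\rho H$ have modulus at least $L/C_0$. By (F4) and the Davis–Kahan theorem, after a rotation, $|\hat V-V|\lesssim L^{-1/2}$ with probability tending to one. The map $\Pi_B$ commutes with this rotation.

Let $U^B$ have rows $\Pi_BU_i^*$. We claim that $\|U-U^B\|_*^2=o_P(1)$, and split the nodes into three sets.

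* Nodes with $x_i/d\le(\log L)^{-3}$ contribute at most $4B^2(\log L)^{-3}=o(1)$.
* Chebyshev's inequality gives $\mathbb P(|\hat s_i-s_i|>L^{-1/4})\lesssim L^{-1/2}$. Nodes with $|\hat s_i-s_i|>L^{-1/4}$ thus contribute $O_P(B^2L^{-1/2})$.
* For every other node, since $\Pi_B$ is a contraction,
$$|U_i-U_i^B|\lesssim(\log L)^9\big(\sqrt n\,|\hat V_i-V_i|+L^{-1/4}\big).$$
These nodes contribute $O_P((\log L)^{18}L^{-1/2})$.

This proves the claim.

If $B=1$, then $\|U^B\|_*$ is bounded. If $\alpha<3/4$, it is bounded because $(x_i/d)|U_i^*|^2\lesssim s_i^{3-4\alpha}$. By (5), any $n\times K$ matrix $U'$ satisfies $|V^TU'|/\sqrt n\lesssim\|U'\|_*$. Hence $R$ is bounded with probability tending to one, and $R=V^TU^B/\sqrt n+o_P(1)$.

Now $U_i^B=w_i\sqrt n\,V_i$, where
$$w_i=\min\{s_i^{-2\alpha},\,B/|\sqrt n\,V_i|\}\gtrsim1 .$$
So $V^TU^B/\sqrt n=\sum_iw_iV_iV_i^T$ dominates a positive multiple of $I$. This bounds $R^{-1}$.

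Finally, let $B=\log L$ and $\alpha<3/4$. A row of $U^*$ is clipped only if $s_i^{1-2\alpha}\gtrsim B$. This is eventually impossible for $\alpha\le1/2$, and it forces $s_i=o(1)$ uniformly for $\alpha>1/2$. Therefore $\|U^B-U^*\|_*^2$ is at most a constant times the largest $s_i^{3-4\alpha}$ over clipped rows, which tends to zero. ∎
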